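# Generalized Geodesics and First-order Sufficient Conditions Beyond the Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which transport costs first-order conditions certify global optimality, when the objective combines a Kullback–Leibler divergence with a convex functional such as the variance. For the quadratic cost they do, thanks to generalized geodesics. We call a cost $c$ *ordered* if every difference $c(\cdot,y)-c(\cdot,y')$ is convex or concave, and we prove that every ordered cost admits a substitute for generalized geodesics. This yields sufficiency of the KKT conditions, absence of spurious local minimizers, and strong duality for weighted and contaminated Wasserstein balls, among others. Conversely, we prove that ordering is necessary for smooth translation-invariant costs in dimension at least two, for state-dependent Mahalanobis costs, and for smooth costs with one Euclidean coordinate. For type-$p$ Wasserstein balls in dimension at least two, the KKT conditions are sufficient if and only if $p=2$.

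## 1 Introduction

Balls defined by an optimal transport cost are a standard way to keep a probability measure close to data. They lead to the optimization problem

$$\inf_{\mu}\{J(\mu): W_c(\mu,\bar\mu)\le\varepsilon\},\tag{1.1}$$

where $W_c$ is the optimal transport discrepancy with cost $c$ and $\bar\mu$ is a given center. We have three instances in mind.

**Example 1.1 (inference with side information).** One minimizes the Kullback–Leibler (KL) divergence from a prior among the measures close to a reference [12, §5]. Penalizing the dispersion of some features gives

$$J(\mu)=\mathrm{KL}(\mu|\pi)+\sum_{k=1}^{d}\mathrm{Var}^\mu[\langle a_k,x\rangle].\tag{1.2}$$

**Example 1.2 (distributionally robust optimization).** The cost defining an ambiguity set is a modeling choice. Besides $\|x-y\|^p$, one uses Mahalanobis costs whose matrix depends on the data point [3], and balls that allow a fraction of outliers [17].

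**Example 1.3 (proximal steps).** The minimization of $J+\lambda W_c(\cdot,\bar\mu)$ is one step of the variational scheme for gradient flows, which is also used with nonquadratic costs [1, 2, 21].

Lanzetti, Bolognani, and Dörfler [12, §3.3] prove that the KKT conditions for (1.1) are sufficient in two situations. In the first, $c$ is a general convex cost and $J$ is convex along *any* interpolating curve, which excludes the KL divergence. In the second, $c(x,y)=\|x-y\|^2$ and $J$ is convex along the generalized geodesics of Ambrosio, Gigli, and Savaré [2, §9.2], which includes (1.2). Necessary conditions are now available in greater generality [13].

The case in between is a real obstacle. The KL divergence and $W_c$ are convex under mixtures, but the variance is concave. The variance and $W_c$ are convex along the interpolation obtained by gluing optimal plans at the center, but the KL divergence need not be. The KL divergence and the variance are convex along Wasserstein geodesics [16], but $W_c$ need not be. Generalized geodesics serve all three at once. They rely on optimal maps being gradients of convex functions, and so apply when the differences $c(\cdot,y)-c(\cdot,y')$ are affine.

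To our knowledge, later work does not close this gap. Geodesic convexity implies convexity along any interpolating curve for differentiable functionals, and for continuous ones in dimension at least two [6, 19], but the KL divergence is neither. Curves adapted to a general cost appear in the theory of cross-curvature [8, 14], where they serve to make differences of costs convex. On the negative side, contraction of the heat flow [18] and convexity at Wasserstein barycenters [9] single out Euclidean norms.

In this work we obtain the interpolation by duality, from a Prékopa–Leindler inequality for several competing species. The duality between such inequalities and entropy inequalities for couplings is known; see, e.g., [15]. The geometric input is the Borell–Brascamp–Lieb inequality [4, 5], which we use as Prékopa [20] used log-concavity for chance constraints. The new step is to add the species one at a time, in order of increasing convexity.

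**Contributions.** We construct a substitute for generalized geodesics for every ordered cost (Theorem 2.3), and derive first-order sufficient conditions and strong duality (Theorems 3.2 and 3.3). We prove that ordering is also necessary in three broad classes of costs (Theorem 4.1). Finally, we show that for $c=\|x-y\|^p$ with $p\ne2$ and $d\ge2$, sufficiency and uniqueness fail already for (1.2) with a Gaussian prior and two data points (Proposition 5.1).

**Organization.** Section 2 introduces ordered costs and the interpolation. Section 3 gives the optimality conditions and Section 4 their converse. Section 5 treats type-$p$ Wasserstein balls, and Section 6 concludes. The proofs are in the appendix.

**Notation.** We write $\mathcal P_q$ for probability measures with finite $q$-th moment, $\Gamma(\mu,\nu)$ for the set of plans, $W_2$ for the quadratic Wasserstein distance, and $M(\mu)$ for the mean of $\mu$. The Gaussian $N(z,\Sigma)$ may be degenerate, and $\zeta$ is a scalar standard normal variable. We set $\|x\|_Q^2=\langle x,Qx\rangle$ and $a_+=\max\{a,0\}$.

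## 2 Optimal Transport and Ordered Costs

### 2.1 Background

Fix $q\ge2$ and a closed subset $Y$ of a Euclidean space. A *cost* is a continuous function $c:\mathbb R^d\times Y\to\mathbb R$, convex in $x$, with $|c(x,y)|\le C(1+\|x\|^q+\|y\|^q)$. We let $\alpha_c\ge0$ be such that every $c(\cdot,y)-\frac{\alpha_c}2\|\cdot\|^2$ is convex. Given a center $\bar\mu\in\mathcal P_q(Y)$, we abbreviate

$$W_c(\mu)=W_c(\mu,\bar\mu)=\min_{\gamma\in\Gamma(\mu,\bar\mu)}\int c\,d\gamma .$$

Optimization is over $\mu\in\mathcal P_q(\mathbb R^d)$.

For $\gamma\in\Gamma(\mu_0,\mu_1)$, let $\mu_t^\gamma$ be the law of $(1-t)x_0+tx_1$ under $\gamma$, and let $D(\gamma)=\int\|x_0-x_1\|^2d\gamma$. A functional $F$ with values in $(-\infty,+\infty]$ is *$\alpha$-convex along any interpolating curve* if

$$F(\mu_t^\gamma)\le(1-t)F(\mu_0)+tF(\mu_1)-\tfrac\alpha2t(1-t)D(\gamma)\tag{2.1}$$

for all $\mu_0,\mu_1,\gamma$, and $t\in(0,1)$. Expected values of convex functions, convex interaction energies, and variances have this property with $\alpha=0$ [12, §2.4].

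The entropy $H(\mu)=\int\rho\log\rho\,dx$ and the energies $E_m(\mu)=\int\rho^m dx$, $m>1$, do not. Here $\rho$ is the density of $\mu$, and the value is $+\infty$ if there is none. An *admissible objective* is a finite sum

$$J=\theta_0H+\sum_k\theta_kE_{m_k}+F,\qquad\theta_0,\theta_k\ge0,$$

where $F$ is $\alpha_F$-convex along any interpolating curve, $\alpha_F\in\mathbb R$. This includes (1.2) for every log-concave prior $\pi$ with a density.

### 2.2 Ordered Costs

**Definition 2.1 (ordered cost).** A cost is *ordered* if, for all $y,y'\in Y$, the function $c(\cdot,y)-c(\cdot,y')$ is convex or concave.

**Example 2.2.** The following costs are ordered.

1. *Quadratic and Bregman costs.* For $c=f(x)-\langle x,b(y)\rangle+k(y)$, the differences are affine.
2. *Weighted costs.* Take $c=a(y)\|x-y\|^2$ with $a\ge0$. More generally, take $c=\|x-y\|^2_{A(y)}$ with the matrices $A(y)\succeq0$ pairwise comparable in the semidefinite order.
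3. *Contamination.* Take $y=(z,w)$ with $w\in\{0,1\}$ and $c=w\|x-z\|^2$. For $\bar\mu=(1-\delta)\,\hat\mu\times\delta_1+\delta\,\delta_{(0,0)}$, the ball consists of the mixtures $(1-\delta)\mu'+\delta\mu''$ with $(1-\delta)W_2(\mu',\hat\mu)^2\le\varepsilon$ and $\mu''$ arbitrary.
4. *Trimmed means and chance constraints.* Take $c=yf(x)$ with $f$ convex, $Y=\{0,1\}$, and $\bar\mu(\{1\})=\beta$. Then $W_c(\mu)$ is the integral over $[0,\beta]$ of the quantile function of $f$ under $\mu$. If $f$ is the distance to a closed convex set $K$, the ball of radius zero is $\{\mu:\mu(K)\ge\beta\}$.
5. *Asymmetric costs.* Take $c=\|x-y\|^2+(x_1-y_1)_+^3$.

### 2.3 Interpolation

Generalized geodesics cover only the first example. The next theorem covers all of them.

**Theorem 2.3 (interpolation for ordered costs).** *Let $c$ be an ordered cost, $\bar\mu\in\mathcal P_q(Y)$, $\mu_0,\mu_1\in\mathcal P_q(\mathbb R^d)$, and $t\in(0,1)$. Then there exists $\gamma\in\Gamma(\mu_0,\mu_1)$ such that, simultaneously,*

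$$\begin{aligned}
W_c(\mu_t^\gamma)&\le(1-t)W_c(\mu_0)+tW_c(\mu_1)-\tfrac{\alpha_c}2t(1-t)D(\gamma),\\
H(\mu_t^\gamma)&\le(1-t)H(\mu_0)+tH(\mu_1),\\
E_m(\mu_t^\gamma)&\le(1-t)E_m(\mu_0)+tE_m(\mu_1)\qquad\text{for all }m>1.
\end{aligned}$$

*In particular, every admissible objective satisfies (2.1) for this plan, with $\alpha=\alpha_F$.*

Unlike a generalized geodesic, the plan may depend on $t$. This has no consequence for optimization. In general the plan is neither optimal nor obtained by gluing at the center.

**Example 2.4.** Consider the chance constraint $\mu([0,1])\ge\frac12$ on $\mathbb R$, and let $t=\frac12$. Let $\mu_0$ be uniform on $[0,1]\cup[2,3]$ and $\mu_1$ uniform on $[-2,-1]\cup[0,1]$. The monotone plan gives a midpoint with no mass in $[0,1]$. The plan that fixes $[0,1]$ and shifts $[2,3]$ onto $[-2,-1]$ gives the uniform measure on $[0,1]$, whose entropy is too large. The average of the two plans satisfies all the inequalities of Theorem 2.3.

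## 3 Optimality Conditions

For $\lambda\ge0$, let $L_\lambda=J+\lambda W_c$.

**Definition 3.1 (stationary and KKT points).** A measure $\mu^*$ with $J(\mu^*)<\infty$ is *stationary* for $L_\lambda$ if zero is a Wasserstein subgradient there, that is,

$$L_\lambda(\nu)\ge L_\lambda(\mu^*)+o(W_2(\nu,\mu^*)).$$

It is a *KKT point* of (1.1) with multiplier $\lambda$ if, in addition, $W_c(\mu^*)\le\varepsilon$ and $\lambda(W_c(\mu^*)-\varepsilon)=0$.

In the setting of [12], $W_c$ has Wasserstein gradient $\nabla_xc(x,T(x))$, where $T$ is the optimal map from $\mu^*$ to $\bar\mu$. By the sum rule [12, §2.3], stationarity then follows from the condition

$$\xi(x)+\lambda\nabla_xc(x,T(x))=0\quad\mu^*\text{-a.e.},\qquad\xi\in\partial^-J(\mu^*).$$

**Theorem 3.2 (first-order sufficient conditions).** *Let $c$ be ordered, $J$ admissible, and $\alpha:=\alpha_F+\lambda\alpha_c\ge0$. If $\mu^*$ is stationary for $L_\lambda$, then*

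$$L_\lambda(\nu)\ge L_\lambda(\mu^*)+\tfrac\alpha2W_2(\nu,\mu^*)^2\qquad\text{for all }\nu\in\mathcal P_q(\mathbb R^d).$$

*Every KKT point with multiplier $\lambda$ is a global minimizer of (1.1), and the only one if $\alpha>0$.*

No differentiability or twist condition is imposed on $c$. When $\alpha_F\ge0$, the other features of a convex program follow as well.

**Theorem 3.3 (local minimizers and duality).** *Let $c$ be ordered and $J$ admissible with $\alpha_F\ge0$.*

1. *Every $W_2$-local minimizer of (1.1) with finite objective is a global minimizer.*
2. *Suppose that the optimal value $J^*$ is finite and that some $\mu$ with $J(\mu)<\infty$ has $W_c(\mu)<\varepsilon$. Then $J^*=\max_{\lambda\ge0}(\inf L_\lambda-\lambda\varepsilon)$, and the minimizers of (1.1) are exactly the KKT points.*

## 4 Necessity of the Ordering

Ordering cannot be necessary for every cost. On the real line, the monotone plan provides the interpolation for $|x-y|^p$, which is not ordered unless $p=2$. Such exceptions disappear once a single Euclidean coordinate is added. Testing a property of costs on products is an idea from the theory of cross-curvature [11]. In two other classes no extra coordinate is needed.

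We call (1.2) a *Gaussian objective* if $\pi$ is a nondegenerate Gaussian. Gaussian objectives are admissible with $\alpha_F>0$.

**Theorem 4.1 (characterization of ordered costs).** *Let $c\ge0$ be a cost of class $C^2$ in $x$, of one of the following types:*

- **(I)** *$c((x',s),(y',r))=c'(x',y')+(s-r)^2$, where $Y=Y'\times\mathbb R$ and $c'$ is arbitrary;*
- **(II)** *every $c(\cdot,y)$ is a polynomial of degree at most two;*
- **(III)** *$d\ge2$, $Y=\mathbb R^d$, and $c=h(x-y)$, where $h\in C^3$ has a positive definite Hessian everywhere.*

*Then the following are equivalent.*

- **(a)** *The cost is ordered.*
- **(b)** *The conclusion of Theorem 2.3 holds for all $\bar\mu,\mu_0,\mu_1,t$.*
- **(c)** *For all centers, all $\lambda\ge0$, and all admissible $J$ with $\alpha_F\ge0$, every stationary point of $L_\lambda$ minimizes $L_\lambda$.*
- **(d)** *Statement (c) holds for Gaussian objectives and two-point centers.*
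- **(e)** *The function $z\mapsto W_c(N(z,\Sigma),\bar\mu)$ is convex for all $\Sigma\succeq0$ and all two-point centers.*

*For type (I), they are also equivalent to:*

- **(f)** *For Gaussian objectives, two-point centers, and all radii, every KKT point is a global minimizer of (1.1).*

*For type (III), they hold if and only if $h(x)$ is the sum of a quadratic polynomial and a function $k(\langle n,x\rangle)$ with $k''$ monotone.*

**Remark 4.2.** First, if $h$ is even, then $k''$ is even and monotone, hence constant. Among symmetric costs of type (III), only the quadratic ones satisfy (a)–(e). Second, for the costs $\|x-y\|^2_{A(y)}$ of [3], statements (a)–(e) hold exactly when the matrices $A(y)$ form a chain.

## 5 Minimum Entropy on Type-$p$ Wasserstein Balls

Let $c=\|x-y\|^p$ with $p\ge1$, and $q=\max\{2,p\}$. For $p\neq2$ this cost is singular or degenerate on the diagonal, so we treat it directly.

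**Proposition 5.1 (failure for $p\ne2$).** *Let $d\ge2$, $p\ne2$, and $\bar\mu=\frac12(\delta_{e_2}+\delta_{-e_2})$. There exist a Gaussian objective $J$ and $\varepsilon,\lambda>0$ such that*

1. *problem (1.1) has a KKT point with multiplier $\lambda$ that is not a global minimizer;*
2. *problem (1.1) and the proximal problem $\inf L_\lambda$ each have at least two global minimizers.*

The KKT point is explicit. Its density is proportional to

$$\exp\big(-\tfrac12\|x\|_Q^2-\lambda\min\{\|x-e_2\|^p,\|x+e_2\|^p\}\big),\tag{5.1}$$

where $Q^{-1}=e_1e_1^\top+\eta I$ with $\eta>0$ small. The reason for the failure is that a thin Gaussian lying on the bisector of the two data points lowers its transport cost by moving toward either one. For $p=2$, Theorem 3.2 rules out both phenomena.

## 6 Conclusions

The convexity theory built on generalized geodesics extends from costs with affine differences to all ordered costs. Within the three classes of Theorem 4.1 it extends no further, and in dimension at least two it fails for every type-$p$ Wasserstein distance with $p\ne2$. We leave two questions open: whether the plan in Theorem 2.3 can be chosen independently of $t$, and which costs outside these three classes admit such a plan.

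## References

1. M. Agueh, Existence of solutions to degenerate parabolic equations via the Monge–Kantorovich theory, *Adv. Differential Equations* 10 (2005).
2. L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.
3. J. Blanchet, K. Murthy, and F. Zhang, Optimal transport-based distributionally robust optimization: Structural properties and iterative schemes, *Math. Oper. Res.* 47 (2022).
4. C. Borell, Convex set functions in $d$-space, *Period. Math. Hungar.* 6 (1975).
5. H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).
6. G. Cavagnari, G. Savaré, and G. E. Sodini, A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces, arXiv:2305.05211.
7. G. Debreu and T. C. Koopmans, Additively decomposed quasiconvex functions, *Math. Program.* 24 (1982).
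8. A. Figalli, Y.-H. Kim, and R. J. McCann, When is multidimensional screening a convex program?, *J. Econom. Theory* 146 (2011).
9. B.-X. Han and D.-Y. Liu, Wasserstein barycenter convexity detects Hilbertian geometry, arXiv:2606.28213.
10. P. Hartman and L. Nirenberg, On spherical image maps whose Jacobians do not change sign, *Amer. J. Math.* 81 (1959).
11. Y.-H. Kim and R. J. McCann, Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products, *J. Reine Angew. Math.* 664 (2012).
12. N. Lanzetti, S. Bolognani, and F. Dörfler, First-order conditions for optimization in the Wasserstein space, *SIAM J. Math. Data Sci.* 7 (2025).
13. N. Lanzetti, A. Terpin, and F. Dörfler, Variational analysis in the Wasserstein space, arXiv:2406.10676.
14. F. Léger, G. Todeschi, and F.-X. Vialard, Nonnegative cross-curvature in infinite dimensions: Synthetic definition and spaces of measures, preprint, 2024.
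15. J. Liu, T. A. Courtade, P. Cuff, and S. Verdú, A forward-reverse Brascamp–Lieb inequality: Entropic duality and Gaussian optimality, *Entropy* 20 (2018).
16. R. J. McCann, A convexity principle for interacting gases, *Adv. Math.* 128 (1997).
17. S. Nietert, Z. Goldfeld, and S. Shafiee, Outlier-robust Wasserstein DRO, *NeurIPS*, 2023.
18. S.-i. Ohta and K.-T. Sturm, Non-contraction of heat flow on Minkowski spaces, *Arch. Ration. Mech. Anal.* 204 (2012).
19. G. Parker, Some convexity criteria for differentiable functions on the 2-Wasserstein space, arXiv:2306.09120.
20. A. Prékopa, Logarithmic concave measures with application to stochastic programming, *Acta Sci. Math. (Szeged)* 32 (1971).
21. C. Rankin and T.-K. L. Wong, JKO schemes with general transport costs, preprint, 2024.
22. C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

## Appendix A. Technical Preliminaries

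We use the following standard facts [2, 22]. The set $\Gamma(\mu_0,\mu_1)$ is compact in $\mathcal P_q$, and $W_c$ is continuous on $\mathcal P_q\times\mathcal P_q$. A set $\{\mu:\int\|x\|^2d\mu\le C\}$ is narrowly compact, and $H$ and $E_m$ are narrowly lower semicontinuous on it. So is $W_c$ when the center is finitely supported, because convex functions are bounded below by $-C(1+\|x\|)$. All three functionals are convex under mixtures.

**Theorem A.1 (Borell–Brascamp–Lieb [4, 5]).** *Let $f_0,f_t,f_1\ge0$ be integrable on $\mathbb R^d$. Suppose that*

$$f_t((1-t)x_0+tx_1)^{-1/d}\le(1-t)f_0(x_0)^{-1/d}+tf_1(x_1)^{-1/d}$$

*whenever $f_0(x_0)f_1(x_1)>0$. Then $\int f_t\ge\min\{\int f_0,\int f_1\}$.*

**Theorem A.2 (Kantorovich duality [22, Theorem 5.10]).** *For bounded continuous $k$, the maximum of $\int k\,d\gamma$ over $\Gamma(\mu_0,\mu_1)$ equals the infimum of $\int f_0\,d\mu_0+\int f_1\,d\mu_1$ over bounded continuous $f_0,f_1$ with $f_0(x_0)+f_1(x_1)\ge k(x_0,x_1)$.*

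For a center $\beta\delta_{y_1}+(1-\beta)\delta_{y_2}$ with $0<\beta<1$ and $c_j=c(\cdot,y_j)$, duality takes the elementary form

$$W_c(\mu)=\max_{r\in\mathbb R}\Big\{\beta r+\int\min\{c_1-r,c_2\}\,d\mu\Big\}.\tag{A.1}$$

For $\beta=\frac12$ this reads

$$W_c(\mu)=\frac12\int(c_1+c_2)\,d\mu-\frac12\min_{r}\int|c_1-c_2-r|\,d\mu.\tag{A.2}$$

**Theorem A.3 (Hartman–Nirenberg cylinder theorem, for graphs [10]).** *If $u\in C^2(\mathbb R^d)$ and $\nabla^2u$ has rank at most one everywhere, then there is a vector $n$ such that $\nabla^2u(x)$ is a multiple of $nn^\top$ for every $x$.*

## Appendix B. Proofs

### B.1 Useful Lemmas

Let $G(\rho)=\theta_0\rho\log\rho+\sum_k\theta_k\rho^{m_k}$ with $\theta_0>0$ and $\theta_k\ge0$. Then $G'$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$, and its inverse $R$ satisfies $R(r)\le e^{r/\theta_0}$. The function $a\mapsto G'(a^{-d})$ is convex and decreasing, and therefore so is its inverse $R^{-1/d}$. Set

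$$P(r)=\sup_{\rho\ge0}\{r\rho-G(\rho)\}=\int_{-\infty}^rR(r')\,dr'.$$

We call a continuous function $v$ *confining* if $\|x\|^2/C-C\le v(x)\le C(1+\|x\|^2)$ for some $C>0$. Given convex functions $c_1,\dots,c_N$, a confining $v$, and $g\in\mathbb R^N$, define the finite quantity

$$Z_v(g)=\int P\big(\max_j\{g_j-c_j(x)\}-v(x)\big)\,dx.$$

For fixed $t\in(0,1)$, we call a triple $(v_0,v_t,v_1)$ *compatible* if

$$v_t((1-t)x_0+tx_1)\le(1-t)v_0(x_0)+tv_1(x_1)\qquad\text{for all }x_0,x_1.$$

**Lemma B.1 (Prékopa–Leindler inequality for ordered species).** *Suppose that $c_j-c_i$ is convex for $i<j$, and let $(v_0,v_t,v_1)$ be compatible and confining. For every $g^t\in\mathbb R^N$ there exist $g^0,g^1\in\mathbb R^N$ with*

$$(1-t)g^0+tg^1=g^t,\qquad(1-t)Z_{v_0}(g^0)+tZ_{v_1}(g^1)\le Z_{v_t}(g^t).$$

*Proof.* We choose the coordinates one at a time. Suppose that $g^0_i,g^1_i$ have been chosen for $i<j$, with $(1-t)g^0_i+tg^1_i=g_i^t$. For $s\in\{0,t,1\}$ let

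$$V_s=v_s+c_j,\qquad u_s=\max_{i<j}\{g_i^s+c_j-c_i\},$$

with $u_s=-\infty$ if $j=1$. Both triples are compatible, because $c_j$ and the $c_j-c_i$ are convex.

Including the $j$-th function in the maximum increases the integral defining $Z_{v_s}$ by

$$I_s(g_j^s):=\int\big[P(\max\{g_j^s,u_s\}-V_s)-P(u_s-V_s)\big]dx=\int_{-\infty}^{g_j^s}B_s(r)\,dr,$$

where

$$B_s(r)=\int_{\{u_s<r\}}R(r-V_s(x))\,dx.$$

These increments sum over $j$ to $Z_{v_s}(g^s)$. It therefore suffices to find $g_j^0,g_j^1$ with $(1-t)g_j^0+tg_j^1=g_j^t$ and

$$(1-t)I_0(g_j^0)+tI_1(g_j^1)\le I_t(g_j^t).\tag{B.1}$$

Each $B_s$ is finite and nondecreasing, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. Let $r_t=(1-t)r_0+tr_1$. Since $R^{-1/d}$ is convex and decreasing, compatibility shows that the functions $\mathbf 1_{\{u_s<r_s\}}R(r_s-V_s)$ satisfy the hypothesis of Theorem A.1. Hence

$$B_t(r_t)\ge\min\{B_0(r_0),B_1(r_1)\}.$$

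For $a>0$, consider the nondecreasing functions $b_s(a)=\inf\{r:B_s(r)>a\}$. The last inequality and the layer-cake formula give

$$b_t\le\bar b:=(1-t)b_0+tb_1,\qquad I_s(g)=\int_0^\infty(g-b_s(a))_+\,da.$$

Set $b_s(0-)=-\infty$. Since $\bar b$ tends to infinity, there is $a^*\ge0$ with $\bar b(a^*-)\le g_j^t\le\bar b(a^*+)$. Choose real numbers $g_j^s\in[b_s(a^*-),b_s(a^*+)]$, $s=0,1$, with $(1-t)g_j^0+tg_j^1=g_j^t$. Both differences $g_j^s-b_s(a)$ are nonnegative for $a<a^*$ and nonpositive for $a>a^*$. Thus, for $a\ne a^*$,

$$(1-t)(g_j^0-b_0(a))_++t(g_j^1-b_1(a))_+=(g_j^t-\bar b(a))_+\le(g_j^t-b_t(a))_+.$$

Integration in $a$ gives (B.1). ∎

**Lemma B.2 (duality for finite centers).** *Let $c$ be any cost, $\bar\mu=\sum_{j=1}^N\beta_j\delta_{y_j}$ with $\beta_j>0$, and $c_j=c(\cdot,y_j)$. For confining $v$, let $\mathcal E_v(\mu)=\int G(\rho)\,dx+\int v\,d\mu+W_c(\mu)$. Then*

$$\min_{\mu\in\mathcal P_2}\mathcal E_v(\mu)=\max_{g\in\mathbb R^N}\{\langle\beta,g\rangle-Z_v(g)\},$$

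*and the minimum is attained at a density bounded by $Ce^{-\|x\|^2/C}$.*

*Proof.* Let $\psi=\max_j\{g_j-c_j\}$. Then $W_c(\mu)\ge\langle\beta,g\rangle-\int\psi\,d\mu$ and $G(\rho)+(v-\psi)\rho\ge-P(\psi-v)$. This proves "$\ge$".

The dual objective is concave. It tends to $-\infty$ as $\|g\|\to\infty$, because all $\beta_j$ are positive and $Z_v\ge0$ grows superlinearly in $\max_jg_j$. At a maximizer $g$ we have $\beta\in\partial Z_v(g)$.

Let $\rho=R(\psi-v)$. Consider the vectors $(\int\chi_j\rho\,dx)_j$, where $(\chi_j)$ is a measurable partition of unity with $\chi_j=0$ on $\{g_j-c_j<\psi\}$. They form a compact convex set whose support function is the directional derivative of $Z_v$ at $g$. This set is therefore $\partial Z_v(g)$, and some partition has $\int\chi_j\rho\,dx=\beta_j$ for all $j$. It defines a plan from $\rho\,dx$ to $\bar\mu$, and both inequalities above become equalities. ∎

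For the converse we write $\varphi_\Sigma(z)=W_c(N(z,\Sigma),\bar\mu)$. This is continuous in $(z,\Sigma)$.

**Lemma B.3 (reduction to Gaussians).** *Let $c\ge0$ be a cost, $\bar\mu$ finitely supported, $\Sigma=Q^{-1}\succ0$, and $\lambda>0$. Let $\mu_{\lambda,z}$ minimize $\mathrm{KL}(\cdot|N(z,\Sigma))+\lambda W_c$, with value $\Psi_\lambda(z)$.*

1. *As $\lambda\to0$, both $\Psi_\lambda(z)/\lambda$ and $W_c(\mu_{\lambda,z})$ converge to $\varphi_\Sigma(z)$, locally uniformly in $z$.*
2. *Let $\bar x=M(\mu_{\lambda,z})$ and $\delta\in(0,1)$. Up to an additive constant,*
$$J_\delta(\nu)=\mathrm{KL}(\nu|N(z,\Sigma))-\tfrac{1-\delta}2\|M(\nu)-\bar x\|_Q^2$$
*is a Gaussian objective, and $\mu_{\lambda,z}$ is stationary for $J_\delta+\lambda W_c$.*
3. *With $w=Q(z-\bar x)$, for all $b\in\mathbb R^d$,*
$$\lim_{\delta\to0}\big[J_\delta(N(b,\Sigma))-J_\delta(\mu_{\lambda,z})\big]\le-\langle w,b-z\rangle-\mathrm{KL}(\mu_{\lambda,z}|N(z,\Sigma)).\tag{B.2}$$

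*Proof.* The minimizer exists and lies in $\mathcal P_q$ by Lemma B.2. It is unique by strict convexity under mixtures.

For statement 1, comparison with $N(z,\Sigma)$ gives

$$W_c(\mu_{\lambda,z})\le\Psi_\lambda(z)/\lambda\le\varphi_\Sigma(z),\qquad\mathrm{KL}(\mu_{\lambda,z}|N(z,\Sigma))\le\lambda\varphi_\Sigma(z).$$

If $\lambda\to0$ and $z_\lambda\to z$, then $\mu_{\lambda,z_\lambda}\to N(z,\Sigma)$ narrowly by Pinsker's inequality. Since $c\ge0$, $W_c$ is narrowly lower semicontinuous, and the claim follows.

For statement 2, define $z_0$ by $\delta z_0+(1-\delta)\bar x=z$. Expanding the squares gives

$$J_\delta(\nu)=\mathrm{KL}(\nu|N(z_0,\Sigma/\delta))+\tfrac{1-\delta}2\operatorname{tr}(Q\operatorname{Cov}\nu)+\text{const},$$

which has the form (1.2). Stationarity follows from the minimality of $\mu_{\lambda,z}$ and the bound $\|M(\nu)-\bar x\|\le W_2(\nu,\mu_{\lambda,z})$.

For statement 3, note that

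$$J_\delta(N(b,\Sigma))\to\tfrac12\|b-z\|_Q^2-\tfrac12\|b-\bar x\|_Q^2\le-\langle w,b-z\rangle.\qquad∎$$

**Lemma B.4 (two obstructions).** *Let the cost $c$ be $C^2$ in $x$ and satisfy (e) of Theorem 4.1. Let $\ell=c(\cdot,y_1)-c(\cdot,y_2)$.*

1. *If $\langle\nabla\ell(x),\tau\rangle=0$ and $\langle\tau,\nabla^2\ell(x)\tau\rangle=0$, then $\nabla^2\ell(x)\tau=0$.*
2. *The restriction of $\ell$ to a line cannot have points $a,b$ with $\ell(a)=\ell(b)$, $\ell'(a)=0$, $\ell''(a)\ne0$, and $\ell'(b)\ne0$.*

*Proof of statement 1.* Take equal weights and $\Sigma=\eta^2\tau\tau^\top$. By Taylor's formula and polynomial growth, as $\eta\to0$,

$$\ell(x+\eta z+\eta\zeta\tau)=(\text{a term independent of }\zeta)+\eta^2\zeta\langle z,\nabla^2\ell(x)\tau\rangle+o(\eta^2)$$

in $L^1$. By (A.2), after subtracting an affine function of $z$, the convex function $\eta^{-2}\varphi_\Sigma(x+\eta z)$ converges pointwise to

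$$(\text{a quadratic polynomial in }z)-\tfrac12\mathbb E|\zeta|\;|\langle z,\nabla^2\ell(x)\tau\rangle|.$$

This limit is convex only if $\nabla^2\ell(x)\tau=0$.

*Proof of statement 2.* Suppose that such points exist. Regard $c_1,c_2,\ell$ as functions on the line. After exchanging the labels and subtracting a constant, we may assume $\ell''(a)>0$ and $\ell(a)=\ell(b)=0$. Put

$$f_r=\min\{c_1-r,c_2\},\qquad A(z,r)=\mathbb E f_r(z+\sigma\zeta).$$

By (e) and (A.1), the function $\varphi(z)=\max_r\{\beta r+A(z,r)\}$ is convex for all $\sigma>0$ and $\beta\in(0,1)$. We contradict this in three steps.

First, we choose $\sigma$. The function $A$ is concave in $r$, and

$$\partial_zA=\sigma^{-1}\mathbb E[\zeta f_r(z+\sigma\zeta)],\qquad\partial_z^2A=\sigma^{-2}\mathbb E[(\zeta^2-1)f_r(z+\sigma\zeta)].$$

Thus $\partial_zA$ is $\sigma^{-1}$-Lipschitz in $r$, and $\partial_z^2A$ is continuous. Since $f_0=\frac12(c_1+c_2-|\ell|)$,

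$$\lim_{\sigma\to0}\sigma\,\partial_z^2A(b,0)=-\tfrac12|\ell'(b)|\,\mathbb E[(\zeta^2-1)|\zeta|]<0.$$

Fix $\sigma,\kappa>0$ such that $\partial_z^2A\le-\kappa$ near $(b,0)$.

Second, we choose $\beta$. Because $a$ is a nondegenerate minimum of $\ell$, the law of $\ell(b+\sigma\zeta)$ dominates a positive multiple of $r^{-1/2}dr$ on some interval $(0,r_1)$. Let $r_0>0$ be small and $\beta=\mathbb P(\ell(b+\sigma\zeta)<r_0)\in(0,1)$. Since $\partial_rA(b,r)=-\mathbb P(\ell(b+\sigma\zeta)<r)$ for a.e. $r$, the maximum defining $\varphi(b)$ is attained at $r_0$, and

$$\beta r+A(b,r)\le\varphi(b)-\tfrac K2(r-r_0)^2\qquad\text{for }r\in[0,2r_0],$$

where $K\to\infty$ as $r_0\to0$.

Third, we move $z$. For small $|s|$, continuity and concavity in $r$ show that the maximum defining $\varphi(b+s)$ is attained in $[0,2r_0]$. Therefore

$$\begin{aligned}
\varphi(b+s)-\varphi(b)-s\,\partial_zA(b,r_0)&\le\max_r\Big\{\frac{|s||r-r_0|}{\sigma}-\frac K2(r-r_0)^2\Big\}-\frac\kappa2s^2\\
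&=\frac{s^2}2\Big(\frac1{K\sigma^2}-\kappa\Big).
\end{aligned}$$

If $r_0$ is small enough, this is negative for small $s\ne0$ of either sign, which contradicts convexity. ∎

**Lemma B.5 (crossing tangents).** *If $\ell\in C^2(\mathbb R)$ is neither convex nor concave, then adding a suitable linear function to $\ell$ produces points $a,b$ as in Lemma B.4(2).*

*Proof.* Let $\Delta(a,b)=\ell(b)-\ell(a)-\ell'(a)(b-a)$. The sets $\{a:\Delta(a,\cdot)\ge0\}$ and $\{a:\Delta(a,\cdot)\le0\}$ are closed and disjoint, and neither equals $\mathbb R$. Hence the open set $U$ of those $a$ for which $\Delta(a,\cdot)$ takes both signs is nonempty.

If $\ell''$ vanished on $U$, the tangent line would be constant on each component of $U$. That component would then be closed, so $U=\mathbb R$ and $\ell$ would be affine. Thus $\ell''\ne0$ on an open interval $I\subset U$, and for each $a\in I$ the function $\Delta(a,\cdot)$ has a zero $b\ne a$.

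At these zeros $\partial_a\Delta=-\ell''(a)(b-a)\ne0$. They are therefore covered by countably many $C^1$ graphs $a=a(b)$ on which $\Delta=0$. By Sard's theorem, some $a\in I$ is a regular value of all of them. At a corresponding zero, $\ell'(b)-\ell'(a)=\partial_b\Delta\ne0$. Subtracting the linear function with slope $\ell'(a)$ finishes the proof. ∎

### B.2 Proofs of the Statements of Sections 2 and 3

*Proof of Theorem 2.3.* We proceed in three steps.

*Step 1: reductions.* Replacing $c$ by the ordered cost $c-\frac{\alpha_c}2\|x\|^2$, we may take $\alpha_c=0$.

If some $H(\mu_i)$ is infinite, then so is every $E_m(\mu_i)$, and only the inequality for $W_c$ remains. It follows by gluing two optimal plans along $\bar\mu$ and using the convexity of $c$. So assume that both entropies are finite.

It also suffices to treat finitely supported centers. Indeed, they are dense in $\mathcal P_q(Y)$, and the inequalities pass to a limit of the plans by the facts in Appendix A. Let therefore $\bar\mu=\sum_j\beta_j\delta_{y_j}$. Since $c$ is ordered, we can number the points so that $c_j-c_i$ is convex for $i<j$.

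*Step 2: a feasibility problem.* Consider the following constraints on $\mu\in\mathcal P_2(\mathbb R^d)$:

- $\Phi(\mu)\le(1-t)\Phi(\mu_0)+t\Phi(\mu_1)$, where $\Phi$ is $H$, $W_c$, the second moment, or any $E_m$ that is finite at $\mu_0$ and $\mu_1$;
- $\int v_t\,d\mu\le(1-t)\int v_0\,d\mu_0+t\int v_1\,d\mu_1$, for every compatible triple of bounded continuous functions.

We claim that they have a common solution. Suppose not. By narrow compactness, finitely many of them, say $\phi_i(\mu)\le0$ for $1\le i\le n$, are already infeasible. We include among these the constraints on $H$, $W_c$, and the second moment. The set

$$\{z\in\mathbb R^n:\text{ some }\mu\in\mathcal P_2\text{ has }\phi_i(\mu)\le z_i\text{ for all }i\}$$

is nonempty and convex, by taking mixtures. It is closed, by narrow compactness and lower semicontinuity, and it does not contain the origin. Strict separation gives weights $a_i\ge0$ and $\delta>0$ such that $\sum_ia_i\phi_i(\mu)\ge\delta$ whenever all $\phi_i(\mu)$ are finite.

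The sum of $H$, $W_c$, and the second moment is bounded below. Hence we may make their three weights positive, at the price of decreasing $\delta$. Normalize the weight of $W_c$ to one. The separating inequality then reads

$$\mathcal E_{v_t}(\mu)\ge(1-t)\mathcal E_{v_0}(\mu_0)+t\mathcal E_{v_1}(\mu_1)+\delta,\tag{B.3}$$

for some $\delta>0$, some $G$ as in Section B.1, and some compatible confining triple.

Let $\mu$ and $g^t$ be the optimizers of Lemma B.2 for $v_t$. All $\phi_i(\mu)$ are finite, so (B.3) applies to $\mu$. With $g^0,g^1$ from Lemma B.1, however,

$$\begin{aligned}
\mathcal E_{v_t}(\mu)=\langle\beta,g^t\rangle-Z_{v_t}(g^t)&\le(1-t)\big[\langle\beta,g^0\rangle-Z_{v_0}(g^0)\big]+t\big[\langle\beta,g^1\rangle-Z_{v_1}(g^1)\big]\\
&\le(1-t)\mathcal E_{v_0}(\mu_0)+t\mathcal E_{v_1}(\mu_1).
\end{aligned}$$

This contradiction proves the claim.

*Step 3: the plan.* Let $\mu$ satisfy all the constraints. The second group and Theorem A.2 give

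$$\int v\,d\mu\le\max_{\gamma\in\Gamma(\mu_0,\mu_1)}\int v\,d\mu_t^\gamma\qquad\text{for all }v\in C_b(\mathbb R^d).$$

The set $\{\mu_t^\gamma:\gamma\in\Gamma(\mu_0,\mu_1)\}$ is convex and narrowly compact, so it contains $\mu$ by the Hahn–Banach theorem. The first group of constraints is the assertion. ∎

*Proof of Theorem 3.2.* Assume $L_\lambda(\nu)<\infty$. For each $t$, let $\mu_t$ be the interpolant of $\mu^*$ and $\nu$ given by Theorem 2.3. Since $\alpha\ge0$ and $D(\gamma)\ge W_2(\mu^*,\nu)^2$,

$$L_\lambda(\mu_t)\le(1-t)L_\lambda(\mu^*)+tL_\lambda(\nu)-\tfrac\alpha2t(1-t)W_2(\mu^*,\nu)^2.$$

As $D$ is bounded on $\Gamma(\mu^*,\nu)$, we have $W_2(\mu_t,\mu^*)\le Ct$. Stationarity gives $L_\lambda(\mu_t)\ge L_\lambda(\mu^*)+o(t)$. Combining the two inequalities, dividing by $t$, and letting $t\to0$ proves the first claim.

If $\mu^*$ is a KKT point and $\nu$ is feasible, then

$$J(\nu)\ge L_\lambda(\nu)-\lambda\varepsilon\ge J(\mu^*)+\tfrac\alpha2W_2(\mu^*,\nu)^2.\qquad∎$$

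*Proof of Theorem 3.3.* For statement 1, let $\mu^*$ and $\nu$ be feasible with $J(\nu)<J(\mu^*)<\infty$. The interpolants $\mu_t$ above are feasible, satisfy $J(\mu_t)<J(\mu^*)$, and converge to $\mu^*$. So $\mu^*$ is not a local minimizer.

For statement 2, Theorem 2.3 shows that

$$\{(a,b)\in\mathbb R^2:J(\mu)\le a\text{ and }W_c(\mu)-\varepsilon\le b\text{ for some }\mu\}$$

is convex. It has a supporting line at its boundary point $(J^*,0)$, with nonnegative coefficients. The strictly feasible point forces the coefficient of $a$ to be positive. Hence $J+\lambda(W_c-\varepsilon)\ge J^*$ for some $\lambda\ge0$, which is the duality formula. Every minimizer of (1.1) then satisfies complementary slackness and minimizes $L_\lambda$, so it is a KKT point. The converse is Theorem 3.2. ∎

### B.3 Proofs of the Statements of Sections 4 and 5

*Proof of Theorem 4.1.* Theorem 2.3 gives (a)⇒(b), and the proof of Theorem 3.2 gives (b)⇒(c). The implications (c)⇒(d)⇒(f) are immediate. It remains to prove the following.

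*(d)⇒(e).* By continuity we may take $\Sigma\succ0$. By (d), the measure $\mu_{\lambda,z}$ of Lemma B.3 minimizes $J_\delta+\lambda W_c$. Comparing it with $N(b,\Sigma)$ and using (B.2), we get

$$\lambda\varphi_\Sigma(b)\ge\Psi_\lambda(z)+\langle w,b-z\rangle\qquad\text{for all }b.$$

For $z=(1-t)b_0+tb_1$, this gives $(1-t)\varphi_\Sigma(b_0)+t\varphi_\Sigma(b_1)\ge\Psi_\lambda(z)/\lambda$. Let $\lambda\to0$.

*(f)⇒(e) for type (I).* Again let $\Sigma\succ0$. We first show that $\varphi=\varphi_\Sigma$ is quasiconvex. Otherwise there are a segment $[a,b]$, an interior point $z_0$, and a level $\Lambda$ with $\varphi(z_0)>\Lambda>\max\{\varphi(a),\varphi(b)\}$.

The function $\Psi_\lambda-\frac12\|\cdot\|_Q^2$ is a finite-valued infimum of affine functions, so $\Psi_\lambda$ is locally Lipschitz. For small $\lambda$, $\Psi_\lambda/\lambda$ is below $\Lambda$ at $a$ and above $\Lambda$ at $z_0$. Hence there is $z\in(a,z_0)$ at which $\Psi_\lambda/\lambda>\Lambda$ and the derivative of $\Psi_\lambda$ along $b-a$ exists and is positive. Testing with $\mu_{\lambda,z}$ gives

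$$\Psi_\lambda(z+s)\le\Psi_\lambda(z)+\langle w,s\rangle+\tfrac12\|s\|_Q^2\qquad\text{for all }s\in\mathbb R^d.$$

So that derivative equals $\langle w,b-a\rangle$, and therefore $\langle w,b-z\rangle>0$.

For small $\lambda$, Lemma B.3(1) also gives $\varepsilon:=W_c(\mu_{\lambda,z})>\varphi(b)$. Thus $N(b,\Sigma)$ is feasible for the radius $\varepsilon$. By (B.2), it beats the KKT point $\mu_{\lambda,z}$ when $\delta$ is small. This contradicts (f).

Quasiconvexity now improves to convexity, as for the separable functions in [7]. For type (I), a translation in $s$ changes the cost of all plans by the same amount. Hence $\varphi(z',s)=\varphi_0(z')+(s-\bar r)^2$, where $\bar r$ is the mean of the last coordinate under $\bar\mu$. Convexity of $\{\varphi\le\Lambda^2\}$ shows that $\sqrt{\Lambda^2-\varphi_0}$ is concave on any fixed segment for large $\Lambda$. Since

$$2\Lambda\Big(\Lambda-\sqrt{\Lambda^2-\varphi_0}\Big)\to\varphi_0\qquad\text{as }\Lambda\to\infty,$$

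the function $\varphi_0$ is convex, and so is $\varphi$.

*(e)⇒(a) for type (I).* Let $\ell=c'(\cdot,y_1')-c'(\cdot,y_2')$. Along the line $s\mapsto(x'+s\tau,s)$, the difference of the two costs is

$$\ell(x'+s\tau)-2(r_1-r_2)s+\text{const},$$

and the added slope is arbitrary. By Lemmas B.4(2) and B.5, $\ell$ is convex or concave on each line. Choosing the slope so that the derivative vanishes at $s=0$, Lemma B.4(1) shows that $\langle\tau,\nabla^2\ell\,\tau\rangle=0$ implies $\nabla^2\ell\,\tau=0$. Thus $\nabla^2\ell$ is semidefinite at each point.

Suppose that both open sets $U_\pm=\{\pm\operatorname{tr}\nabla^2\ell>0\}$ are nonempty. Pick $x_+\in U_+$, and then $x_-\in U_-$ with $x_--x_+\notin\ker\nabla^2\ell(x_+)$. Moving $x_+$ slightly, we may also arrange that $x_--x_+\notin\ker\nabla^2\ell(x_-)$. On the line through these two points, $\ell$ is neither convex nor concave, a contradiction. So one of $U_\pm$ is empty, and $\ell$ is convex or concave.

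*(e)⇒(a) for type (II).* The Hessian $A$ of a difference $\ell$ is constant. If it were indefinite, there would be $\tau$ with $\langle\tau,A\tau\rangle=0$ and $A\tau\ne0$. The nonconstant affine function $\langle\nabla\ell,\tau\rangle$ vanishes somewhere, which contradicts Lemma B.4(1).

*(e)⇒(a) for type (III).* We proceed in three steps.

*Step 1: the third derivative has rank at most one.* Fix $x$, let $S=\nabla^3h(x)$, and measure lengths and orthogonality with $\nabla^2h(x)$. For orthonormal $e,f$, set

$$\tau_\vartheta=e\cos\vartheta+f\sin\vartheta,\qquad\eta_\vartheta=-e\sin\vartheta+f\cos\vartheta,$$

$$\omega(\vartheta)=S(\tau_\vartheta,\tau_\vartheta,\eta_\vartheta)=\tfrac13\tfrac d{d\vartheta}S(\tau_\vartheta,\tau_\vartheta,\tau_\vartheta).$$

We claim that

$$S(\tau_{\vartheta_0},\eta_{\vartheta_0},\cdot)=0\quad\text{whenever }\omega\text{ changes sign at }\vartheta_0.\tag{B.4}$$

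For small $\delta>0$, consider the cost difference $\ell=h(\cdot+\delta\eta_\vartheta)-h$ and the vector

$$\tau=\tau_\vartheta-\frac{\langle\nabla\ell(x),\tau_\vartheta\rangle}{\langle\nabla\ell(x),\eta_\vartheta\rangle}\,\eta_\vartheta,$$

which satisfies $\langle\nabla\ell(x),\tau\rangle=0$. As $\delta\to0$, we have $\tau\to\tau_\vartheta$ and $\nabla^2\ell(x)/\delta\to S(\eta_\vartheta,\cdot,\cdot)$, uniformly in $\vartheta$. By the intermediate value theorem, $\langle\tau,\nabla^2\ell(x)\tau\rangle=0$ at some angles $\vartheta_\delta\to\vartheta_0$. There, Lemma B.4(1) gives $\nabla^2\ell(x)\tau=0$, and (B.4) follows in the limit.

Suppose $S\ne0$, and let $e$ maximize $S(e,e,e)=:a>0$ on the unit sphere. For every unit $f\perp e$, the trigonometric polynomial $S(\tau_\vartheta,\tau_\vartheta,\tau_\vartheta)$ is nonconstant and maximal at $0$. So $\omega$ changes sign at $0$, and $S(e,f,\cdot)=0$.

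If $S$ did not vanish on $e^\perp$, we could choose $f$ with $b:=S(f,f,f)>0$. Then $\omega(\vartheta)=\sin\vartheta\cos\vartheta\,(b\sin\vartheta-a\cos\vartheta)$ changes sign at a point of $(0,\pi/2)$. At that point

$$S(\tau_\vartheta,\eta_\vartheta,\eta_\vartheta)=a\cos\vartheta\sin^2\vartheta+b\sin\vartheta\cos^2\vartheta>0,$$

which contradicts (B.4). Hence $\nabla^3h(x)=n(x)^{\otimes3}$ for some vector $n(x)$, possibly zero.

*Step 2: the direction is constant.* We return to the Euclidean inner product. For every $\tau$, the function $\langle\nabla h,\tau\rangle$ has Hessian $\langle n(x),\tau\rangle\,n(x)n(x)^\top$. Given two points where $n\ne0$, choose $\tau$ orthogonal to neither vector. Theorem A.3 shows that the two vectors are parallel. Thus, for a fixed unit vector $n$, the Hessian $\nabla^2h$ is constant along $n^\perp$ and varies only by multiples of $nn^\top$. Consequently,

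$$h(x)=\tfrac12\langle x,Ax\rangle+k(\langle n,x\rangle)+\text{an affine function},$$

where $A$ is positive definite on $n^\perp$.

*Step 3: $k''$ is monotone.* Since $d\ge2$, we can choose $e\perp n$ with $\langle n+e,Ae\rangle\ne0$. On the line $s\mapsto s(n+e)$, the cost difference $h(\cdot+an+be)-h$ equals $k(s+a)-k(s)$ plus an affine function, whose slope takes every value as $b$ varies. By Lemmas B.4(2) and B.5, the function $k''(\cdot+a)-k''$ is nonnegative or nonpositive, for each $a$. One of the two cases occurs for infinitely many $a=2^{-j}$. By telescoping, it then occurs for all dyadic $a>0$, so the continuous function $k''$ is monotone.

Conversely, if $h$ has this form with $k''$ monotone, then the Hessian of each cost difference is $nn^\top$ times a function of constant sign. So $c$ is ordered. ∎

*Proof of Proposition 5.1.* At the point $\zeta e_1+se_2$, the two costs are

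$$(\zeta^2+(s\mp1)^2)^{p/2}=(1+\zeta^2)^{p/2}\mp ps(1+\zeta^2)^{p/2-1}+O(s^2)$$

in $L^1$. For $\Sigma=e_1e_1^\top$, formula (A.2) gives

$$\varphi_\Sigma(se_2)=\varphi_\Sigma(0)-p|s|\min_r\mathbb E\big|(1+\zeta^2)^{p/2-1}-r\big|+O(s^2).$$

The minimum is positive because $p\ne2$. Hence $\varphi_\Sigma(b)<\varphi_\Sigma(0)$ for some $b=se_2$. By continuity, the same holds for $\Sigma=Q^{-1}=e_1e_1^\top+\eta I$ with $\eta>0$ small.

Let $\mu^*$ have the density (5.1). By symmetry, it has mean zero and sends half of its mass to each nearest data point. It attains equality in Lemma B.2 with $g_1=g_2$, so $\mu^*=\mu_{\lambda,0}$. By Lemma B.3(1), we can fix $\lambda$ so small that $\varepsilon:=W_c(\mu^*)>\varphi_\Sigma(b)$. Take $J=J_\delta$ from Lemma B.3 with $z=\bar x=0$. Then $\mu^*$ is a KKT point.

Since $\mu^*\ne N(0,\Sigma)$, for small $\delta$ we have

$$J(N(b,\Sigma))=\tfrac\delta2\|b\|_Q^2<\mathrm{KL}(\mu^*|N(0,\Sigma))=J(\mu^*).$$

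Thus $N(b,\Sigma)$ has both a smaller objective and a smaller transport cost than $\mu^*$. This proves statement 1.

For statement 2, both problems have minimizers. Indeed, the KL divergence from a Gaussian has narrowly compact sublevel sets, the variances and $W_c$ are nonnegative and narrowly lower semicontinuous, and finiteness of all terms implies a finite $q$-th moment.

On measures with mean zero, $J=\mathrm{KL}(\cdot|N(0,\Sigma))$. So $\mu^*$ is optimal among those measures, for both problems. As $\mu^*$ is not globally optimal for either, no minimizer has mean zero. Both problems are invariant under $x\mapsto-x$, so the reflection of a minimizer is a second minimizer. ∎
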